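\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\def\var{\operatorname{var}}
\def\OS{\textup{OS}}
\def\mS{\mathcal S}
\def\mP{\mathcal P}
\def\mJ{\mathcal J}
\def\mL{\mathcal L}
\def\mU{\mathcal U}
\def\mF{\mathcal F}
\def\sff{\mathsf f}
\def\sfg{\mathsf g}
\def\e{\mathrm e}
\def\tilde{\widetilde}
\def\hat{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Polylogarithmic Thresholds for One-Shot Nonparametric Smoothing and Prediction under a Smooth Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-shot estimator is the plain average of statistics computed on separate machines. We ask how many observations each machine needs when the local statistics may be chosen freely. The $N$ observations are independent and identically distributed, and each machine holds $n$ of them. The regression function and the unknown design density on $[0,1]^p$ lie in a known H\"older ball of the same order $s$, and the density is bounded away from zero. We obtain three results. First, the minimax rate at an interior point is attainable if and only if $n\gtrsim(\log N)^{1+p/s}$. Second, uniform first-order equivalence to the global kernel estimator is attainable if and only if $n\gg(\log N)^{1+p/s}$. For $s=2$ and $p=1$, a new local statistic thus replaces the known sufficient condition $n\gg N^{7/15}$ by $n\gg(\log N)^{3/2}$, and no statistic does better. Third, the threshold for the integrated prediction error is the smaller quantity $(\log N)^{1+p/(2s)}$. There, reducing $n$ by a constant factor multiplies the best risk by $\exp\{c\sqrt{\log N}\}$. The lower bounds already hold for Gaussian noise.
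\end{abstract}

\section{Introduction}

Averaging is the simplest way to combine the work of many machines. A sample of size $N$ is split into $M$ blocks of size $n$, each block produces an estimate, and the $M$ estimates are averaged. This one-shot scheme reduces variance but leaves bias unchanged. Each block must therefore deliver, from $n$ observations, a bias as small as the error of an estimator based on all $N$. The basic question is how small $n$ can be.

For kernel smoothing, \citet{gao} study the average of local Nadaraya--Watson (NW) estimators. They assume that the regression function and the design density are both twice continuously differentiable. For a scalar covariate and bounded responses, they show in their Appendix A.1 that the average is as efficient as the global estimator if $n\gg N^{7/15}$. Their higher order and multivariate theorems also give the two functions the same smoothness. We work under this equal-smoothness assumption.

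Other results on averaging concern particular algorithms. \citet{chang} treat local average regression with smoothness $s\le1$. They reach the optimal rate with up to about $N^{2s/(2s+p)}$ machines, and show that their estimator can fail with more. \citet{shang} prove that $n\asymp N^{1/(2s+1)}$ is the exact limit for averaged smoothing splines on an equispaced design. Kernel ridge regression is treated by \citet{zhang}, \citet{lin} and \citet{liu}, and a bias corrected version by \citet{guo}. For H\"older or Sobolev regression functions, all these guarantees require $n$ to be a positive power of $N$. They make no use of a smooth design density, and the negative results apply only to the algorithm under study. It is thus unclear whether the polynomial restriction comes from averaging or from the statistics that are averaged.

We show that, under equal smoothness, it comes from the statistics. We construct a local statistic whose average is equivalent to the global NW estimator once $n\gg(\log N)^{1+p/s}$. At such sample sizes, almost all machines have no observation within one bandwidth of the target point. We then show that this condition is necessary for every choice of local statistics. Below the threshold, and down to $n\asymp\log N$, we determine the logarithm of the loss in efficiency up to constant factors. For prediction at a random point we find a different threshold, at which the risk jumps. To our knowledge, neither threshold has been identified before.

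Several ingredients have precedents. Estimating a polynomial approximation of a functional without bias follows \citet{lepski} and \citet{cailow}. Truncating products of multiscale terms along a hyperbolic boundary is a device of \citet{robins}. Lower bounds that play bias against variance go back at least to \citet{brownlow}; see \citet{derumigny} for a general treatment. The use of dyadic martingales for sums over scales is classical in harmonic analysis \citep{cww}. Our lower bounds rest on a new family of perturbations, in which two random phases tie together many scales of the density and of the regression function.

Section 2 describes the estimator and gives the pointwise theory. Section 3 treats prediction error and fixed distributions, and Section 4 lists open questions. The appendices contain the proofs.

\section{The Main Methodology}

\subsection{Model and Notations}

Let $(X_i,Y_i)$, $1\le i\le N$, be independent copies of $(X,Y)$, where
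\[
Y=\mu(X)+\varepsilon .
\]
Here $X$ has density $f$ on $[0,1]^p$, and $\varepsilon$ is independent of $X$ with mean $0$ and variance $\sigma^2>0$. The data are divided, without regard to their values, into blocks $\mS_1,\dots,\mS_M$ of size $n=N/M$. Fix $x\in(0,1)^p$ and $s>0$, and write
\[
\kappa=2s+p,\qquad \Delta=N^{-s/\kappa},\qquad
\Gamma=\log N\cdot\min\Big\{1,\Big(\frac{\log N}{n}\Big)^{s/p}\Big\}.
\]
Let $r=\lceil s\rceil-1$. The norm $\|\cdot\|_s$ is the maximum of the sup norms of the derivatives of order at most $r$ and the $(s-r)$-H\"older constants of those of order $r$. We use the following conditions.
\begin{enumerate}[(C1)]
\item (\textsc{Equal Smoothness}) For a known $L>1$, we have $\|\mu\|_s\le L$, $\|f\|_s\le L$ and $f\ge1/L$.
\item (\textsc{Kernel}) $K$ is bounded, vanishes outside $[-1,1]^p$ and integrates to one. Its moments of order $1,\dots,r$ vanish.
\item (\textsc{Bandwidth}) $h=C_hN^{-1/\kappa}$ for a constant $C_h>0$.
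\end{enumerate}
Let $\mP$ be the class of distributions satisfying (C1). When $s=2$, every twice continuously differentiable pair with $f>0$ satisfies (C1) for some $L$, and every symmetric bounded density on $[-1,1]^p$ satisfies (C2). The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $N$, $n$ or the member of $\mP$.

With $K_h(u)=h^{-p}K(u/h)$, the global estimator is $\hat\mu=\sum_iK_h(X_i-x)Y_i/\sum_iK_h(X_i-x)$. Put $f_h=EK_h(X-x)$ and $\theta=E\{K_h(X-x)Y\}/f_h$. The linearization of $\hat\mu$ is
\begin{equation}\label{eq:lin}
\tilde\mu=\theta+\frac1{Nf_h}\sum_{i=1}^NK_h(X_i-x)(Y_i-\theta).
\end{equation}
We have $\theta-\mu(x)=O(\Delta)$, $\var(\tilde\mu)=O(\Delta^2)$ and $\hat\mu-\tilde\mu=o_p(\Delta)$.

A \emph{one-shot estimator} is any estimator of the form
\[
\hat\mu_\OS=\frac1M\sum_{m=1}^MT_m(\mS_m).
\]
The $T_m$ are arbitrary measurable functions, which may depend on $N$, $n$, $x$ and the class $\mP$. The best pointwise risk of such estimators is
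\[
R_x=\inf_{T_1,\dots,T_M}\ \sup_{\mP}E\{\hat\mu_\OS-\mu(x)\}^2 .
\]
The definition covers fixed weights, and averages that are formed on a grid and then interpolated. It does not cover division by a second average. That is how Strategy 2 of \citet{gao} and the qualified estimator of \citet{chang} avoid any restriction on $n$.

\subsection{A Multiscale Local Statistic}\label{sec:est}

The target $\theta$ is a ratio, and the difficulty is the unknown denominator. We replace $1/t$ by the polynomial
\[
q(t)=\frac1L\sum_{k=0}^{D-1}\Big(1-\frac tL\Big)^k,\qquad D=\lceil2L^2\log N\rceil .
\]
A polynomial in expectations has an unbiased U-statistic estimator. At bandwidth $h$ its variance would be huge, because several observations of one machine would have to fall in the same window. We therefore split the kernel across scales and discard the products in which the scales are jointly too fine.

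Choose $\lambda\ge1$. Let $J\ge0$ be the least integer with $n(2^Jh)^p\ge\lambda\log N$, and put $\delta_j=2^{J-j}h$ for $0\le j\le J$. Define
\[
K_j(u)=K_{\delta_j}(u-x),\qquad \psi_0=K_0,\qquad \psi_j=K_j-K_{j-1}\quad(j\ge1).
\]
For a formal variable $z$, let $\Psi_i(z)=\sum_{j=0}^J\psi_j(X_i)z^j$. Write $[z^\nu]$ for the coefficient of $z^\nu$, and $[z^{\le J}]$ for the sum of the coefficients of degree at most $J$. Let $(n)_k=n(n-1)\cdots(n-k+1)$. Every machine reports
\begin{equation}\label{eq:T}
T=[z^{\le J}]\ \sum_{k=0}^{D-1}\frac1{L\,(n)_{k+1}}\sum_{i_0,\dots,i_k}Y_{i_0}\Psi_{i_0}(z)\prod_{t=1}^k\Big\{1-\frac{\Psi_{i_t}(z)}L\Big\},
\end{equation}
where $i_0,\dots,i_k$ run over distinct indices in its block. The inner sum is $k!$ times the coefficient of $y\,t^k$ in $\prod_i\{1+t(1-\Psi_i/L)+yY_i\Psi_i\}$. Hence $T$ can be computed in one pass, with $O(\log^3N)$ operations per observation.

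\subsection{The Pointwise Threshold}

Our first theorem describes the best risk of averaging.

\begin{theorem}\label{thm:point}
Under \textup{(C1)}, the following hold for all large $N$.
\begin{enumerate}[(a)]
\item For every $n$, we have $R_x\ge c\Delta^2\exp(c\Gamma)$. This remains true if the noise is known to be Gaussian.
\item If $n\ge C\log N$, then $R_x\le C\Delta^2\exp(C\Gamma)$. The bound is attained by \eqref{eq:T} under \textup{(C2)--(C3)}, with $\lambda$ a large constant.
\end{enumerate}
In particular, $R_x=O(\Delta^2)$ if and only if $\liminf n/(\log N)^{1+p/s}>0$.
\end{theorem}

The proof is in Appendix A.3. The exponent can be read off from the products of two scales. The kept products come in about $\log N$ equally expensive kinds, so their variance is harmless when $n\delta_0^p\gtrsim\log N$. The leading discarded products also come in about $\log N$ kinds. Because $\mu$ and $f$ are equally smooth, each kind contributes a bias of the same order $h^s\delta_0^s$. Their sum is harmless when $\delta_0^s\log N\lesssim1$. The two requirements are compatible exactly when $n\gtrsim(\log N)^{1+p/s}$. Part (a) shows that no other construction avoids this conflict.

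We next ask when averaging loses nothing to first order.

\begin{theorem}\label{thm:equiv}
Assume \textup{(C1)--(C3)}. There is a sequence of one-shot estimators with
\begin{equation}\label{eq:equiv}
\sup_{\mP}\ Nh^p\,E(\hat\mu_\OS-\tilde\mu)^2\to0
\end{equation}
if and only if $n/(\log N)^{1+p/s}\to\infty$. In that case \eqref{eq:T} with $\lambda=\Gamma^{-p/(2s)}$ satisfies \eqref{eq:equiv}. The condition remains necessary if the noise is known to be Gaussian.
\end{theorem}

The proof is in Appendix A.4. Under \eqref{eq:equiv}, the one-shot and global estimators have the same limiting distribution, including the asymptotic bias. For $s=2$ and $p=1$, the condition reads $n\gg(\log N)^{3/2}$. It allows any $M=o\{N/(\log N)^{3/2}\}$, compared with $M=o(N^{8/15})$ in \citet{gao}, and the responses need not be bounded.

\section{Some Extensions}

\subsection{Prediction Error}

For prediction, each $T_m$ is a function on $[0,1]^p$. We measure accuracy by
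\[
R_{\rm int}=\inf_{T_1,\dots,T_M}\ \sup_{\mP}E\int_{[0,1]^p}\{\hat\mu_\OS(u)-\mu(u)\}^2du .
\]
By (C1), this is within constant factors of the best excess prediction error at a new covariate. Without distribution over machines, the pointwise and integrated minimax rates are both $\Delta^2$. Averaging separates the two problems.

\begin{theorem}\label{thm:int}
Under \textup{(C1)}, the following hold for all large $N$.
\begin{enumerate}[(a)]
\item If $n\ge C(\log N)^{1+p/(2s)}$, then $c\Delta^2\le R_{\rm int}\le C\Delta^2$.
\item If $n\le c(\log N)^{1+p/(2s)}$, then $R_{\rm int}\ge c\Delta^2\exp(c\Gamma)$, even for Gaussian noise. In this range $\Gamma\ge\sqrt{\log N}$.
\item If $n\ge C\log N$, then $R_{\rm int}\le C\Delta^2\exp(C\Gamma)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A.5. The upper bounds use \eqref{eq:T} with piecewise polynomial projection kernels. The biases from different scales cannot have the same sign everywhere, and in mean square they add like martingale differences. This replaces $\delta_0^s\log N$ by $\delta_0^s\sqrt{\log N}$. The benefit disappears abruptly, however. Below the threshold, the signs can be aligned on a set large enough to carry the pointwise loss. For $s=2$ and $p=1$, the best ratio $R_{\rm int}/\Delta^2$ is bounded at $n=C(\log N)^{5/4}$ and is $\exp\{\Theta(\sqrt{\log N})\}$ at $n=c(\log N)^{5/4}$.

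\subsection{Fixed Distributions}

The results of \citet{gao} concern one fixed pair $(\mu,f)$, whereas our risks are maxima over a class. The pointwise barrier is present in their formulation too. For an integer $s$, let $\mathcal C$ be the set of pairs $(\mu,f)\in C^s([0,1]^p)^2$ with $f>0$ and $\int f=1$, with the $C^s$ topology.

\begin{theorem}\label{thm:fixed}
Let $s$ be an integer and let the noise be Gaussian. Suppose that $\liminf n/(\log N)^{1+p/s}=0$. For every sequence of one-shot estimators, the pairs $(\mu,f)$ with
\[
\limsup_{N\to\infty}\Delta^{-2}E\{\hat\mu_\OS-\mu(x)\}^2=\infty
\]
form a residual subset of $\mathcal C$. In particular, they are dense.
\end{theorem}

The proof is in Appendix A.6.

\section{Concluding Remarks}

We have found how far one-shot averaging can be pushed when the regression function and the design density are equally smooth. The necessary local sample size is of order $(\log N)^{1+p/s}$ at a point and $(\log N)^{1+p/(2s)}$ for prediction. Both orders are attained by an explicit statistic.

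Three questions remain. First, we have not identified the constants in the exponents, or the location of the jump in Theorem \ref{thm:int} beyond a constant factor. Second, our statistic uses $s$ and $L$, and we do not know the price of adapting to them. Third, the results are asymptotic and the constants in the proofs are large. We make no claim about performance at moderate sample sizes.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Proofs of the Theorems}

Throughout, $N$ is large and $\ell=\log_2N$. We use the classical fact that, for uniform design and Gaussian noise, every estimator has maximal pointwise and integrated risks at least $c\Delta^2$ over $\{\|\mu\|_s\le L\}$ \citep{stone80,stone82}.

\subsection{Properties of the Local Statistic}

We use only the following properties of the weights.
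\begin{quote}
(W) $K_j$ vanishes outside $\{u\in[0,1]^p:|u-x|_\infty\le\delta_j\}$, $|K_j|\le C\delta_j^{-p}$, and $\int K_jP=P(x)$ for every polynomial $P$ of degree less than $s$.
\end{quote}
They follow from (C2) when $\delta_0$ is small. Let $\tilde\mu_1$ be the expression \eqref{eq:lin} formed from one block, with $n$ in place of $N$. Put $\gamma=\delta_0^s\log N$. We prove that there are constants $\delta_*$ and $\lambda_*$ such that, if $\delta_0\le\delta_*$ and $\lambda\ge\lambda_*$,
\begin{equation}\label{eq:moments}
|ET-\theta|\le Ch^s\gamma\,\e^{C\gamma}+\frac CN,\qquad
\var(T-\tilde\mu_1)\le\frac{C(\delta_0^{2s}+\lambda^{-1})}{nh^p}.
\end{equation}
Under these conditions $n\ge2D$ and $J+D\le C\log N$.

\medskip\noindent\textbf{Step 1. Preliminaries.} Let $g=\mu f$, $f_j=\int K_jf$ and $g_j=\int K_jg$, so that $\theta=g_J/f_J$. Put $d_j=E\psi_j(X)$ and $c_j=E\{\psi_j(X)Y\}$. By (W) and Taylor's theorem, $f_j-f(x)$ and $g_j-g(x)$ are $O(\delta_j^s)$. Hence
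\begin{equation}\label{eq:incr}
|c_j|+|d_j|\le C\delta_0^s2^{-sj}\qquad(j\ge1).
\end{equation}
Write $\sff(z)=\sum_jd_jz^j=f_0+\tilde\sff(z)$ and $\sfg(z)=\sum_jc_jz^j=g_0+\tilde\sfg(z)$. By independence,
\[
ET=F:=[z^{\le J}]\,\sfg(z)\,q\{\sff(z)\}.
\]
This is a polynomial of degree at most $D$ in the $c_j$ and $d_j$.

On the complex disc $|t-f(x)|\le1/(2L)$ we have $|1-t/L|\le1-1/(2L^2)$. Since $q(t)=\{1-(1-t/L)^D\}/t$, it follows that $|q(t)-1/t|\le2L/N$ on this disc. For small $\delta_*$, every $f_j$ is within $1/(4L)$ of $f(x)$. Cauchy's estimates give
\begin{equation}\label{eq:q}
q_k:=q^{(k)}(f_0)/k!\ \text{ satisfies }\ |q_k|\le(4L)^{k+1},\qquad q_1=-f_0^{-2}+O(1/N).
\end{equation}

\noindent\textbf{Step 2. The bias.} Expand $\sfg\,q(\sff)=\sum_{k\ge0}A_k$, where $A_0=g_0q_0$ and
\[
A_k=g_0q_k\tilde\sff^{\,k}+q_{k-1}\tilde\sfg\,\tilde\sff^{\,k-1}\qquad(k\ge1).
\]
The terms $A_0$ and $A_1$ have degree at most $J$, and the full sum at $z=1$ is $g_Jq(f_J)=\theta+O(1/N)$. Therefore
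\begin{equation}\label{eq:bias}
F-\theta=-\sum_{\nu>J}\sum_{k\ge2}[z^\nu]A_k+O(1/N).
\end{equation}
There are $\binom{\nu-1}{k-1}$ ways to write $\nu$ as an ordered sum of $k$ positive integers. By \eqref{eq:incr} and \eqref{eq:q}, with $v=C\delta_0^s$,
\begin{equation}\label{eq:major}
\sum_{k\ge2}|[z^\nu]A_k|\le2^{-s\nu}\sum_{k\ge2}\binom{\nu-1}{k-1}v^k
=2^{-s\nu}v\{(1+v)^{\nu-1}-1\}.
\end{equation}
The last expression is at most $\nu v^2(1+v)^\nu2^{-s\nu}$. Take $\delta_*$ so small that $1+v\le2^{s/2}$. The sum over $\nu>J$ is then at most $C(J+1)v^2\e^{Jv}2^{-sJ}$. As $v2^{-sJ}=Ch^s$, the first bound in \eqref{eq:moments} follows.

\medskip\noindent\textbf{Step 3. The variance.} For $j\le l$, (W) gives
\[
\int|\psi_j\psi_l|\le C\delta_j^{-p}=C(\delta_j\delta_l)^{-p/2}2^{-p(l-j)/2}.
\]
Both $f$ and $E(Y^2\mid X)$ are bounded. Hence, for all real $\alpha_j$ and $\beta_j$,
\begin{equation}\label{eq:bessel}
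E\Big\{\sum_j(\alpha_jY+\beta_j)\psi_j(X)\Big\}^2\le C\sum_j(\alpha_j^2+\beta_j^2)\delta_j^{-p}.
\end{equation}
Lemma \ref{lem:U} thus applies to $F$ and the vector with entries $\psi_j(X)Y$ and $\psi_j(X)$.

Consider a $k$-th order partial derivative of $F$ in variables of levels $j_1,\dots,j_k$. It equals $[z^{\le J-\sum j_t}]$ of $\sfg\,q^{(k)}(\sff)$ if all the variables are $d$'s, and of $q^{(k-1)}(\sff)$ if exactly one is a $c$. Otherwise it is zero. The absolute coefficients of $\tilde\sff$ sum to at most $C\delta_0^s\le1/(8L)$. By \eqref{eq:q}, those of $q^{(k)}(\sff)$ sum to at most
\[
k!\,(4L)^{k+1}\sum_{i\ge0}\binom{k+i}i2^{-i}=k!\,(8L)^{k+1}.
\]
So the derivative is bounded by $C^kk!$, and it vanishes if $\sum j_t>J$. Since $(n)_k\ge(n/2)^k$, the $k$-th term of the bound in Lemma \ref{lem:U} is at most
\[
\frac{C^kk!}{(n\delta_0^p)^k}\sum_{j_1+\dots+j_k\le J}2^{p\sum j_t}
\le\frac{C^kk!\,2^{pJ}}{(n\delta_0^p)^k}\binom{J+k-1}{k-1}
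\le\frac{C^k}{nh^p}\Big(\frac{J+D}{n\delta_0^p}\Big)^{k-1}.
\]
For large $\lambda_*$, the sum over $k\ge2$ is at most $C/(\lambda nh^p)$.

For the linear term, the same formulas give
\[
\partial F/\partial c_j=1/f_J+O(\delta_0^s),\qquad\partial F/\partial d_j=-g_J/f_J^2+O(\delta_0^s),
\]
uniformly in $j$. As $\sum_j\psi_j=K_J$, the leading parts reproduce $\tilde\mu_1-\theta$. By \eqref{eq:bessel}, the rest has variance at most $C\delta_0^{2s}/(nh^p)$. This proves \eqref{eq:moments}.

\subsection{A Family of Unfavourable Distributions}

The noise is now Gaussian. Fix a pair $(\mu_*,f_*)$ of finite H\"older norm with $\min f_*>0$, and a $\|\cdot\|_s$-neighbourhood $\mU$ of it. Constants may depend on these. After subtracting $\mu_*$ and dividing by $\sigma$, we may assume $\mu_*=0$ and $\sigma=1$. Write $E_{\mu,f}$ for expectation over one block, and $E_*=E_{0,f_*}$. For Theorems \ref{thm:point}--\ref{thm:int} we take $f_*=1$ and $\mU$ inside the class (C1).

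Given any one-shot estimator, let $T=M^{-1}\sum_mT_m$, with all the rules evaluated on the same block. Then $E\hat\mu_\OS=ET$, and convexity gives $\var(\hat\mu_\OS)\ge\var(T)/M$. Let $R$ be the maximal risk on $\mU$. The bias of $T$ on $\mU$ is then at most $\sqrt R$, and
\begin{equation}\label{eq:second}
E_{0,f}\|T\|^2\le MR\qquad\text{for }(0,f)\in\mU .
\end{equation}
Here $\|T\|$ is the absolute value or the $L^2$ norm, according to the loss.

\medskip\noindent\textbf{Step 1. The perturbations.} Fix a smooth $B$ supported in $[-1,1]^p$, equal to $1$ on $[-1/2,1/2]^p$, with $\int B=0$. Let $B_j(u)=B\{2^j(u-x)\}$. For $l>j$, $B_j$ is constant on the support of $B_l$. The $B_j$ are therefore orthogonal, with $\|B_j\|_2^2=2^{-pj}\|B\|_2^2$.

Any finite sum $\sum_{j\ge1}a_j2^{-sj}B_j$ with $|a_j|\le1$ has $\|\cdot\|_s\le C$. Indeed, the $B_j$ are nonconstant on disjoint shells, so the derivatives of order $i\ge1$ of the sum are at most $C|u-x|^{s-i}$. For $i=\lceil s\rceil$, integration along segments gives the H\"older condition.

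Put $\bar n=\max(n,\ell)$. Suppose that $\bar n\le C_1\ell^{1+p/s}$ for a constant $C_1$. Let $k\ge1$ and $W$ be integers, with $W$ larger than a suitable constant, such that
\begin{equation}\label{eq:kW}
6\kappa kW\le\ell,\qquad\bar n^2W2^{-2\kappa W}\le k^2 .
\end{equation}
Let $\nu$ be the least integer with
\begin{equation}\label{eq:nu}
2^{\kappa\nu}\ge N(\e^2\bar nW/k)^k .
\end{equation}
Then $\nu\ge\ell/\kappa\ge6kW$. Set $\mJ=\{W+1,\dots,2W\}$ and $\mL=\{\nu-2kW,\dots,\nu-kW-k\}$. Thus $|\mL|\le kW$, and every $l\in\mL$ satisfies $l\ge2\nu/3$.

Let $\alpha$ and $\omega$ be independent and uniform on $[0,2\pi]$, and let $\mathbb E$ denote the average over them. For a small constant $a>0$, define
\[
\eta=a\sum_{j\in\mJ}2^{-sj}\cos(\alpha+j\omega)B_j,\qquad
G=a\sum_{l\in\mL}2^{-sl}\chi_lB_l,\qquad
\chi_l=\e^{\mathrm i\{(l-\nu)\omega-k\alpha\}} .
\]
Then $f=f_*+\eta$ is a density. If $\mu$ is the real or the imaginary part of $G/f$, then $(t\mu,f)\in\mU$ for $|t|\le1$. Also $\|\mu\|_\infty\le CN^{-2s/(3\kappa)}$, so $n\|\mu\|_\infty^2\le N^{-s/\kappa}$.

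For $\mathbf j=(j_1,\dots,j_b)\in\mJ^b$, expanding the cosines gives
\begin{equation}\label{eq:pi}
\pi(l,\mathbf j):=\mathbb E\Big\{\chi_l\prod_{t=1}^b\cos(\alpha+j_t\omega)\Big\}
=2^{-b}\,\#\Big\{\epsilon\in\{\pm1\}^b:\sum_t\epsilon_t=k,\ \sum_t\epsilon_tj_t=\nu-l\Big\}.
\end{equation}
This number lies in $[0,1]$. It vanishes unless $b=k+2i$ for some $i\ge0$.

\medskip\noindent\textbf{Step 2. The signal.} Let $\tau_l=\mathbb E\{a2^{-sl}\chi_l/f(x)\}$ and $\tau=\sum_{l\in\mL}\tau_l=\mathbb E\{G(x)/f(x)\}$. Expanding $1/f(x)$ in powers of $\eta(x)$ gives
\[
\tau_l=\sum_{b\ge0}(-1)^b\Big\{\frac a{f_*(x)}\Big\}^{b+1}\sum_{\mathbf j\in\mJ^b}2^{-s(l+\sum j_t)}\pi(l,\mathbf j).
\]
Every nonzero term has sign $(-1)^k$. Keep only $b=k$. Each of the $W^k$ vectors $\mathbf j$ has $\pi(l,\mathbf j)=2^{-k}$ at $l=\nu-\sum j_t\in\mL$. Hence, by the minimality of $\nu$,
\begin{equation}\label{eq:tau}
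|\tau|=\sum_l|\tau_l|\ge c(cW)^k2^{-s\nu}\ge c\Delta\Big\{cW\Big(\frac k{\bar nW}\Big)^{s/\kappa}\Big\}^k .
\end{equation}

\noindent\textbf{Step 3. The noise.} Define
\[
\Lambda=\mathbb E\bigg[\sum_{i=1}^nY_i\frac G{f_*}(X_i)\prod_{i'\ne i}\Big\{1+\frac\eta{f_*}(X_{i'})\Big\}\bigg].
\]
Under $E_*$, the $Y_i$ are standard normal and independent of the $X_i$, and $\eta/f_*$ has mean zero. Multiplying out the product therefore gives orthogonal terms. The terms with $b$ factors $\eta$ have the real kernel $G_b=\mathbb E(G\otimes\eta^{\otimes b})$, and so
\[
E_*\Lambda^2\le n\sum_b\binom{n-1}b(\min f_*)^{-(b+1)}\|G_b\|_2^2 .
\]
Since $G_b=0$ for $b<k$, $\Lambda$ is orthogonal to every function of a single observation.

By the orthogonality of the $B_j$,
\[
\|G_b\|_2^2=(a\|B\|_2)^{2b+2}\sum_{l,\mathbf j}2^{-\kappa(l+\sum j_t)}\pi^2(l,\mathbf j).
\]
Let $b=k+2i$, bound $\pi^2$ by $\pi$, and insert \eqref{eq:pi}. There are $\binom bi$ admissible sign vectors. For each of them, $l$ is determined by $\mathbf j$, and $l+\sum j_t=\nu+2\sum_{\epsilon_t=-1}j_t$. As $\sum_{j>W}2^{-2\kappa j}\le2^{-2\kappa W}$, the last sum is at most $2^{-\kappa\nu}\binom biW^{k+i}2^{-2\kappa Wi}$. Take $a^2\|B\|_2^2\le\min f_*$. Using $(k+i)!\ge k!\,k^i$, $k!\ge(k/\e)^k$, \eqref{eq:kW} and \eqref{eq:nu}, we obtain
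\begin{equation}\label{eq:Lambda}
E_*\Lambda^2\le n2^{-\kappa\nu}\sum_{i\ge0}\frac{\bar n^{k+2i}W^{k+i}2^{-2\kappa Wi}}{(k+i)!\,i!}
\le n2^{-\kappa\nu}\frac{(\bar nW)^k}{k!}\,\e^k\le\frac1M .
\end{equation}
The same bound holds if $G$ is replaced by a translate of one of its summands.

\medskip\noindent\textbf{Step 4. The basic inequality.} Consider the pointwise loss, and let $\beta$ bound the bias of $T$ at all the pairs $(t\mu,f)$ of Step 1. Apply Lemma \ref{lem:linear} to the real and imaginary parts of $G/f$. Change the design density from $f$ to $f_*$, and average over $\alpha$ and $\omega$. With \eqref{eq:second}, this gives
\begin{equation}\label{eq:basic}
|\tau-E_*(T\Lambda)|\le C\beta+C\sqrt{R/N}.
\end{equation}
By \eqref{eq:second} and \eqref{eq:Lambda}, $|E_*(T\Lambda)|\le\sqrt R$. Since we may take $\beta=\sqrt R$, we conclude that $R\ge c\tau^2$.

\medskip\noindent\textbf{Step 5. The choice of $k$ and $W$.} For a large constant $A$, let
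\begin{equation}\label{eq:choice}
W=\lceil A(\bar n/\ell)^{s/p}\rceil,\qquad k=\lfloor\ell/(6\kappa W)\rfloor .
\end{equation}
If $k=0$, then $\Gamma\le C$. If $k\ge1$, then $k\asymp\Gamma$, $\bar n\le\ell^{1+p/s}$, and
\[
\bar n/k\le12\kappa W\bar n/\ell\le12\kappa A^{-p/s}W^{1+p/s}.
\]
As $W\ge A$, condition \eqref{eq:kW} holds for large $A$. The quantity in braces in \eqref{eq:tau} is at least $cA^{p/\kappa}$, where $c$ does not depend on $A$. Fix $A$ so that it is at least $\e$. Then, whenever $k\ge1$,
\begin{equation}\label{eq:final}
|\tau|\ge c\Delta\e^k,\qquad\text{and the pointwise risk satisfies}\quad R\ge c\Delta^2\e^{2k}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:point}}

If $k\ge1$ in \eqref{eq:choice}, part (a) follows from \eqref{eq:final}. If $k=0$, then $\Gamma\le C$ and it follows from the classical bound.

For part (b), the definition of $J$ gives
\begin{equation}\label{eq:delta0}
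\delta_0\le\max\{h,\,2(\lambda\log N/n)^{1/p}\},\qquad\gamma\le h^s\log N+2^s\lambda^{s/p}\Gamma .
\end{equation}
Take $\lambda=\lambda_*$. If $n\ge C\log N$ with $C$ large, then $\delta_0\le\delta_*$. The blocks are independent, and $\tilde\mu$ is the average of the $M$ copies of $\tilde\mu_1$. Hence
\begin{equation}\label{eq:split}
E(\hat\mu_\OS-\tilde\mu)^2=(ET-\theta)^2+\var(T-\tilde\mu_1)/M .
\end{equation}
By \eqref{eq:moments}, this is at most $C\Delta^2\e^{C\Gamma}$. Finally, $E\{\tilde\mu-\mu(x)\}^2\le C\Delta^2$. \qed

\subsection{Proof of Theorem \ref{thm:equiv}}

Suppose $n/(\log N)^{1+p/s}\to\infty$, so that $\Gamma\to0$. With $\lambda=\Gamma^{-p/(2s)}\to\infty$, \eqref{eq:delta0} gives $\gamma\to0$ and $\delta_0\to0$. Then \eqref{eq:moments} and \eqref{eq:split} give \eqref{eq:equiv}.

Conversely, suppose that \eqref{eq:equiv} holds and that $n\le C_1\ell^{1+p/s}$ along a subsequence. Use Appendix A.2 with $k=1$ and $W=\lfloor\ell/(6\kappa)\rfloor$. Condition \eqref{eq:kW} holds, and \eqref{eq:tau} gives $|\tau|\ge c\Delta$.

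We have $\nu=\ell/\kappa+O(\log\ell)$, so every index in $\mJ\cup\mL$ is at most $5\ell/(6\kappa)+O(\log\ell)$. All the functions $\mu$ of Step 1 are therefore constant on $\{|u-x|_\infty\le h\}$, and for them $\theta$ equals the regression function at $x$. By the convexity argument of Appendix A.2, \eqref{eq:split} holds with ``$\ge$'' for arbitrary rules $T_m$. Thus \eqref{eq:equiv} lets us take $\beta=o(\Delta)$. It also gives $\var_*(T-\tilde\mu_1)=o(M\Delta^2)$ and $R=O(\Delta^2)$. Since $\Lambda$ is orthogonal to constants and to $\tilde\mu_1$, \eqref{eq:Lambda} gives
\[
|E_*(T\Lambda)|=|E_*\{(T-\tilde\mu_1)\Lambda\}|=o(\Delta).
\]
Now \eqref{eq:basic} gives $\tau=o(\Delta)$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:int}}

\noindent\textbf{Proof of (c).} Take $h=2^{-\lceil\ell/\kappa\rceil}$. Let $\Pi_j$ be the $L^2$ projection onto functions that are polynomials of degree less than $s$ on each dyadic cube of side $\delta_j$. For each $x\in[0,1]^p$, let $K_j$ be the kernel of $\varphi\mapsto\Pi_j\varphi(x)$. Use these weights in \eqref{eq:T}, and use $K_J$ in \eqref{eq:lin}. Property (W) holds uniformly in $x$. So the proof of Theorem \ref{thm:point}(b) applies uniformly in $x$, and integration gives (c).

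\medskip\noindent\textbf{Proof of (a).} The lower bound is classical. For the upper bound, use the same estimator with $\lambda=\lambda_*$. Its variance is $O(\Delta^2)$ by \eqref{eq:moments}, so it remains to bound \eqref{eq:bias} in $L^2(dx)$.

Regard $x$ as uniform on the cube, and let $\mF_i$ be generated by the dyadic cubes of side $2^{-i}\delta_0$. For $j\ge1$, the function $d_j=\Pi_jf-\Pi_{j-1}f$ has conditional mean zero given $\mF_{j-1}$. On each cube of $\mF_j$ it is a polynomial of degree less than $s$, bounded by $C\delta_j^s$. Its gradient there is thus at most $C\delta_j^{s-1}$. Consequently $E(d_j\mid\mF_i)-E(d_j\mid\mF_{i-1})$ vanishes for $i<j$, and is at most $C\delta_0^s2^{-sj}2^{j-i}$ in absolute value for $i\ge j$. The same holds for $c_j$.

Lemma \ref{lem:mart} therefore applies to $\tilde\sff(2^sz)$ and $\tilde\sfg(2^sz)$, each divided by $C\delta_0^s$. The functions $g_0$ and $q_k$ are bounded uniformly in $x$, as in \eqref{eq:q}. Hence
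\[
\big\|[z^\nu]A_k\big\|_{L^2}\le(C_2\delta_0^s)^k\,2^{-s\nu}\,\nu^{(k-1)/2}
\]
for a constant $C_2$. Let $\nu_1=\lceil2\ell/s\rceil$. If $n\ge C(\log N)^{1+p/(2s)}$ with $C$ large, then \eqref{eq:delta0} gives $C_2\delta_0^s\sqrt{\nu_1}\le1/2$. The terms of \eqref{eq:bias} with $J<\nu\le\nu_1$ then have total norm at most $C\delta_0^s2^{-sJ}=Ch^s$. By \eqref{eq:major}, those with $\nu>\nu_1$ contribute at most $C2^{-s\nu_1/2}\le C/N$. This proves (a).

\medskip\noindent\textbf{Proof of (b).} Choose $k$ and $W$ as in \eqref{eq:choice}. If $n\le c(\log N)^{1+p/(2s)}$ with $c$ small, then $k\ge3pW$. By \eqref{eq:tau} and \eqref{eq:final}, some $l\in\mL$ has $|\tau_l|\ge c\Delta\e^k/(kW)$.

The density $f=1+\eta$ is constant on the cube of side $2^{-2W}$ centred at $x$. Since $l\ge4W$, we can tile this cube by cubes $Q$ of side $2^{1-l}$. Let $B_Q$ be the translate of $B_l$ supported in $Q$. Then $\sum_Q\|B_Q\|_2^2=c2^{-2pW}$. Put
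\[
\mu_Q=\frac{a2^{-sl}B_Q}{f(x)},\qquad r_Q=E_{0,f}\Big\{T\sum_iY_i\mu_Q(X_i)\Big\}-\mu_Q\in L^2 .
\]
For all signs $\xi_Q$ and small $a$, the function $\sum_Q\xi_Q\mu_Q$ satisfies the assumptions of Lemma \ref{lem:linear} with $\beta=\sqrt R$. Hence $\|\sum_Q\xi_Qr_Q\|_2^2\le CR$. Averaging over the signs gives $\sum_Q\|r_Q\|_2^2\le CR$ for every $(\alpha,\omega)$.

Let $\Lambda_Q$ be $\Lambda$ with $G$ replaced by $a2^{-sl}\chi_lB_Q$. Then $\mathbb E(\chi_lr_Q)=E_*(T\Lambda_Q)-\tau_lB_Q$. Take the inner product with $B_Q/\|B_Q\|_2$, square, and sum over $Q$. By \eqref{eq:Lambda}, Bessel's inequality and \eqref{eq:second},
\[
\tau_l^2\sum_Q\|B_Q\|_2^2\le\frac2M\sum_Q\frac{E_*\langle T,B_Q\rangle^2}{\|B_Q\|_2^2}+2\,\mathbb E\sum_Q\|r_Q\|_2^2\le CR .
\]
Since $k\ge3pW$, we get $R\ge c\Delta^2\e^{2k}2^{-2pW}(kW)^{-2}\ge c\Delta^2\e^k$. As $k\asymp\Gamma$, this proves (b). \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

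The set $\mathcal C$ is open in a closed affine subspace of a Banach space, so it is a Baire space. On it, $\|\cdot\|_s$ is equivalent to the $C^s$ norm. By Fatou's lemma, the risk at each $N$ is a lower semicontinuous function of $(\mu,f)$. For each integer $H$, the set $\mathcal C_H$ of pairs whose risk is at most $H\Delta^2$ for all $N\ge H$ is therefore closed.

Suppose that $\mathcal C_H$ contains a neighbourhood $\mU$ in $\mathcal C$ of some $(\mu_*,f_*)$. The pairs constructed around $(\mu_*,f_*)$ in Appendix A.2 belong to $\mathcal C$. Along a subsequence we have $\Gamma\to\infty$, and hence $k\to\infty$ in \eqref{eq:choice}. This contradicts \eqref{eq:final}. Thus every $\mathcal C_H$ is nowhere dense, and the complement of their union is residual. \qed

\section{Useful Lemmas and Their Proofs}

The first lemma is a form of the decomposition of \citet{hoeffding}.

\begin{lemma}\label{lem:U}
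Let $V_1,\dots,V_n$ be independent copies of a random vector with mean $w$ and covariance matrix at most $\operatorname{diag}(\sigma_a^2)$. Let $F$ be a polynomial of degree at most $D\le n$. Form $T$ by replacing each monomial $w_{a_1}\cdots w_{a_k}$ of $F$ with the average of $V_{i_1a_1}\cdots V_{i_ka_k}$ over distinct indices. Then $T=F(w)+n^{-1}\sum_i\nabla F(w)^\top(V_i-w)+T'$, where $ET'=0$ and
\[
ET'^2\le\sum_{k=2}^D\frac1{k!\,(n)_k}\sum_{a_1,\dots,a_k}\{\partial_{a_1}\cdots\partial_{a_k}F(w)\}^2\sigma_{a_1}^2\cdots\sigma_{a_k}^2 .
\]
\end{lemma}

\begin{proof}
Substitute $V_i=w+\xi_i$ in each monomial and collect terms. This gives
\[
T=\sum_{k=0}^D\frac1{(n)_k}\sum_{i_1<\dots<i_k}\nabla^kF(w)[\xi_{i_1},\dots,\xi_{i_k}].
\]
Terms with different index sets are orthogonal. There are $(n)_k/k!$ sets of size $k$. The covariance matrix of $\xi_1\otimes\dots\otimes\xi_k$ is at most $\operatorname{diag}(\sigma_a^2)^{\otimes k}$, which gives the bound.
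\end{proof}

\begin{lemma}\label{lem:linear}
Let the noise be standard normal and let $n\|\mu\|_\infty^2\le N^{-s/\kappa}$. Let $T$ be real valued or $L^2$ valued, and let $\iota(\mu)$ be $\mu(x)$ or $\mu$ accordingly. If $\|E_{t\mu,f}T-t\iota(\mu)\|\le\beta$ for all $|t|\le1$, then for large $N$,
\[
\Big\|E_{0,f}\Big\{T\sum_{i=1}^nY_i\mu(X_i)\Big\}-\iota(\mu)\Big\|\le C\beta+CN^{-1}\big(E_{0,f}\|T\|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $S=\sum_iY_i\mu(X_i)$ and $V=\sum_i\mu^2(X_i)\le N^{-s/\kappa}$. Under $E_{0,f}$ and given the covariates, $S$ is normal with mean $0$ and variance $V$. The likelihood ratio of $(t\mu,f)$ to $(0,f)$ has the Hermite expansion
\[
\exp(tS-t^2V/2)=\sum_{k\ge0}t^kH_k,\qquad H_1=S,\qquad E_{0,f}H_k^2=E_{0,f}V^k/k!\le N^{-ks/\kappa}.
\]
Let $k_0=\lceil2\kappa/s\rceil$. By solving a Vandermonde system, choose a finitely supported signed measure $\zeta$ on $[-1,1]$ with $\int t^kd\zeta=1\{k=1\}$ for $0\le k\le k_0$. Integrate $E_{t\mu,f}T-t\iota(\mu)$ against $\zeta$. The result has norm at most $C\beta$. It equals $E_{0,f}(TS)-\iota(\mu)$ plus the terms with $k>k_0$. By the Cauchy--Schwarz inequality, these have total norm at most $CN^{-1}(E_{0,f}\|T\|^2)^{1/2}$.
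\end{proof}

\begin{lemma}\label{lem:mart}
For $1\le t\le k$, let
\[
U^t(z)=\sum_{i\ge1}D_i^t(z),\qquad D_i^t(z)=\sum_{j=1}^{\min(i,J)}u_{ij}^tz^j .
\]
Suppose that $u_{ij}^t$ is real and $\mF_i$-measurable, $E(u_{ij}^t\mid\mF_{i-1})=0$, and $|u_{ij}^t|\le2^{j-i}$. Then, for an absolute constant $C$ and every $\nu\ge1$,
\[
\Big\|[z^\nu]\prod_{t=1}^kU^t\Big\|_2\le C^k\nu^{(k-1)/2}.
\]
\end{lemma}

\begin{proof}
The coefficient vanishes if $k>\nu$, so let $k\le\nu$. Replace $z$ by $\rho z$, where $\rho=\e^{-k/\nu}$. This multiplies the coefficient by $\e^{-k}$ and preserves the assumptions. On $|z|=1$ we now have $|D_i^t|\le w_i:=\sum_{j\le i}\rho^j2^{j-i}\le2$. By Young's inequality, $\sum_iw_i^2\le2\nu/k$. The Azuma--Hoeffding inequality then shows that every partial sum $U_i^t(z)=\sum_{i'\le i}D_{i'}^t(z)$ has $L^{2k}$ norm at most $C\sqrt\nu$.

For $I\subset\{1,\dots,k\}$, put $P_i^I=\prod_{t\in I}U_i^t$ and $D_i^I=\prod_{t\in I}D_i^t$, with empty products equal to $1$. For $H\subset I$, Parseval's identity and H\"older's inequality give
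\begin{equation}\label{eq:pars}
\Big\{\sum_{b\ge0}\big\|[z^b]D_i^HP_{i-1}^{I\setminus H}\big\|_2^2\Big\}^{1/2}\le w_i^{|H|}(C\sqrt\nu)^{|I\setminus H|}.
\end{equation}
For nonempty $I$ we have $P_i^I-P_{i-1}^I=\sum_{\emptyset\ne H\subset I}D_i^HP_{i-1}^{I\setminus H}$. The terms with $|H|=1$ are martingale differences. Hence $a_b^I:=\sup_i\|[z^b]P_i^I\|_2$ satisfies
\begin{equation}\label{eq:tele}
a_b^I\le\sum_{|H|=1}\Big\{\sum_i\big\|[z^b]D_i^HP_{i-1}^{I\setminus H}\big\|_2^2\Big\}^{1/2}
+\sum_{|H|\ge2}\sum_i\big\|[z^b]D_i^HP_{i-1}^{I\setminus H}\big\|_2 .
\end{equation}

We use \eqref{eq:tele} twice. First take the $\ell^2$ norm in $b$. By \eqref{eq:pars}, and because $\sum_iw_i^{|H|}\le2^{|H|}\nu$ for $|H|\ge2$,
\begin{equation}\label{eq:l2}
\|a^I\|_{\ell^2}\le(C\sqrt\nu)^{|I|}
\end{equation}
with a larger $C$. This also holds for $I=\emptyset$.

Now take $I=\{1,\dots,k\}$ and $b=\nu$. Let $\phi_H$ be the $|H|$-fold convolution of the sequence $(2^{-i})_{i\ge0}$, which has sum $2^{|H|}$. Then $|[z^b]D_i^H|\le\phi_H(|H|i-b)$, so
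\[
\big\|[z^\nu]D_i^HP_{i-1}^{I\setminus H}\big\|_2\le\sum_{b=0}^\nu\phi_H(|H|i-b)\,a_{\nu-b}^{I\setminus H}.
\]
If $|H|=1$, the $\ell^2$ norm of the right side in $i$ is at most $2\|a^{I\setminus H}\|_{\ell^2}$. If $|H|\ge2$, its sum over $i$ is at most $2^{|H|}\sqrt{\nu+1}\,\|a^{I\setminus H}\|_{\ell^2}$. By \eqref{eq:l2}, both are at most $C^k\nu^{(k-1)/2}$. There are fewer than $2^k$ sets $H$. Finally, the coefficients of $P_i^I$ converge uniformly to those of $\prod_tU^t$, which completes the proof.
\end{proof}

\end{document}
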